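# Exponential Complexity Is Intrinsic to Nonlinear Games of Ordered Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of ordered preference (GOOP), each player minimizes $K$ objectives in strict order of priority. The complete Karush–Kuhn–Tucker (KKT) system of such a game doubles in size with every level. Lee, Li, Peters, Bakirtzis and Fridovich-Keil recently showed that, for convex quadratic games, a system of polynomial size has the same primal solutions. They left the nonlinear case open. We show that no such system exists in that case. Already with one cubic objective, every semialgebraic reformulation with the same primal solutions has size at least $2^K/\mathrm{poly}(K)$, so the complete system is optimal up to a polynomial factor. Without inequality constraints, the largest number of components of the primal solution set is $2^{\beta^{K+o(K)}}$, where $\beta=3/2^{2/3}$. Solvability of the complete system is complete for the real analogue of NEXP. Finally, the exponential cost persists for the equilibria themselves. In a class of games that are nondegenerate at every level, certifying an equilibrium to constant accuracy requires $2^K/\mathrm{poly}(K)$ bits of derivative information, and this bound is tight. All of these lower bounds are unconditional.

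## 1. Introduction

Many decision problems have objectives that may not be traded against one another. A vehicle, for example, should save fuel only among its safest trajectories [19]. When several such decision-makers interact, they play a *game of ordered preference* (GOOP) [15].

The standard route to an equilibrium replaces a player's innermost problem by its KKT conditions, treats the multipliers as variables of the next level, and repeats. The resulting *complete KKT system* is exponentially large in the number $K$ of levels. Lee, Li, Peters, Bakirtzis and Fridovich-Keil [14] introduced a *reduced* system of polynomial size. They proved that the two systems have the same primal solutions for convex quadratic objectives and linear constraints, assuming strict complementarity when inequalities are present. They also observed agreement on random nonlinear instances. They attributed the exponential growth to the way the hierarchy is flattened, and posed equivalence beyond the quadratic case as an open problem.

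Earlier negative results on hierarchical optimization address other questions. Multilevel linear programs are hard for the levels of the polynomial hierarchy [13, 18], and polynomial bilevel programs are $\Sigma_2^p$-hard [7]. A bilevel program and its KKT reformulation can have different solutions [10]. To our knowledge, no lower bound was known on the size of a system that reproduces nested KKT conditions, or on the cost in $K$ of certifying a nondegenerate GOOP equilibrium.

In this paper, we show that the exponential growth is intrinsic once the game is nonlinear. We make three contributions.

First, we settle the equivalence problem for all semialgebraic reformulations at once. There is a cubic game for which every equivalent system has size at least $2^K/\mathrm{poly}(K)$ (Theorem 4.1). The growth remains exponential without constraints, where we find the exact growth rate of the number of solution components (Theorem 4.2).

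Second, we determine the complexity of deciding whether the complete system is solvable (Theorem 4.3). This rules out even those polynomial-time reformulations that preserve only solvability.

Third, we prove a tight exponential bound for certifying the equilibrium of a nondegenerate game (Theorem 5.1). This bound makes no reference to KKT systems.

The first two contributions rest on identifying the complete system with a single stationarity equation over hyper-dual numbers. These numbers are known from automatic differentiation [11], and as zeons in algebra [16]. We also borrow component counting from algebraic complexity [5], induced matchings from fast matrix multiplication [8, 17], and a splitting by degree from work on cap sets [9]. The third contribution counts oracle bits, as [2] does for convex optimization, and uses a pigeonhole argument in the manner of Siegel's lemma. Proofs are collected in the Appendix.

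## 2. Games of Ordered Preference

All of our lower bounds hold for one player, and therefore for any number of players. We drop the player index.

### 2.1. Local equilibria

The player chooses $z\in\mathbb R^n$ subject to $m_{\mathcal E}$ equalities $h(z)=0$ and $m_{\mathcal I}$ inequalities $g(z)\ge0$. The objectives are $J_1,\dots,J_K$, and the innermost objective $J_K$ has the highest priority. It is convenient to count from the inside, so we put
$$m=K-1,\qquad f_j=J_{K-j}\quad(j=0,\dots,m).$$
Let $S_{-1}$ be the feasible set, and let $S_j$ be the set of local minimizers of $f_j$ on $S_{j-1}$. The *local GOOP equilibria* are the points of $S_m$. Throughout, all data are polynomials.

### 2.2. The complete KKT system

Start from $\omega_{-1}=z$, $\mathcal F_{-1}=h$ and $\mathcal G_{-1}=g$. At stage $j=0,\dots,m$, introduce multipliers $\mu_j,\gamma_j$ and set
$$
\begin{aligned}
\mathcal L_j&=f_j(z)+\mu_j^\top\mathcal F_{j-1}-\gamma_j^\top\mathcal G_{j-1},&\omega_j&=(\omega_{j-1},\mu_j,\gamma_j),\\
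\mathcal F_j&=(\nabla_{\omega_{j-1}}\mathcal L_j,\ \mathcal F_{j-1},\ \gamma_j\odot\mathcal G_{j-1}),&\mathcal G_j&=(\mathcal G_{j-1},\gamma_j).
\end{aligned}
$$
The *complete KKT system* is $\mathcal F_m=0$, $\mathcal G_m\ge0$. Up to the sign of $\mu_j$, this is the system (2.9)–(2.10) of [14]. It has $2^{K-1}(n+m_{\mathcal E}+Km_{\mathcal I})$ variables. The $z$-components of its solutions form the *primal solution set* $\mathcal P$.

Appending $\mu_0$ to $z$ and replacing $f_0$ by $f_0+\mu_0^\top h$ produces the same system. Equality constraints can therefore be absorbed into $f_0$.

### 2.3. Equivalent reformulations

**Definition 2.1.** An *equivalent reformulation of size $(M,s,D)$* represents $\mathcal P$ as a coordinate projection of a subset of $\mathbb R^M$. This subset is defined by a Boolean combination of sign conditions on $s\ge1$ real polynomials of degree at most $D\ge1$.

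The definition covers the reduced system of [14] and any repair of it by further multipliers, complementarity conditions or rank conditions. The polynomials may depend on the game in an arbitrary way.

**Lemma 2.2.** *If $\mathcal P$ has at least $2^N$ connected components, then every equivalent reformulation satisfies $M\log_2(10sD)\ge N$.*

*Proof.* By [4], the realizations of all sign conditions have, in total, at most $\sum_{j\le M}\binom sj4^jD(2D-1)^{M-1}\le(10sD)^M$ components. Taking unions and projections cannot increase this number. ∎

## 3. The Complete KKT System over Hyper-Dual Numbers

Let
$$A=\mathbb R[\varepsilon_1,\dots,\varepsilon_m]/(\varepsilon_1^2,\dots,\varepsilon_m^2).$$
Write $X\in A$ as $\sum_{T\subseteq[m]}X_T\varepsilon^T$, where $\varepsilon^T=\prod_{i\in T}\varepsilon_i$. The *real part* of $X$ is $X_\emptyset$. We say that $X$ has *order at least $d$* if $X_T=0$ whenever $|T|<d$. A set $T$ is *initial* for $X$ if $X_S=0$ for all $S\subsetneq T$.

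Combine the objectives using nilpotent weights:
$$w_j=\varepsilon_1\cdots\varepsilon_j,\qquad F=\sum_{j=0}^m w_jf_j\qquad(w_0=1).$$
A *run* of $T\subseteq[m]$ is a maximal block of consecutive integers in $T$. Define
$$\sigma(T)=(-1)^{\#\{\text{runs of }T\}},\qquad \tau(T)=(-1)^{\#\{\text{runs of }T\text{ not containing }1\}}.$$

**Proposition 3.1 (Hyper-dual form).** *Suppose there are no equality constraints. Consider the equation*
$$\nabla F(Z)=\sum_l\Lambda^l\nabla g_l(Z),\qquad Z\in A^n,\quad\Lambda^l\in A.\tag{3.1}$$

*(a) Every $z\in\mathcal P$ is the real part of a solution $Z$ of (3.1) for which each pair $(V,\Lambda)=(g_l(Z),\Lambda^l)$ satisfies*
$$
\begin{aligned}
\sigma(T)V_T&\ge0&&\text{if $T$ is initial for $V$},\\
\tau(T)\Lambda_T&\ge0&&\text{if $T$ is initial for $\Lambda$},\\
V_T\Lambda_{T^c}&=0&&\text{if $T$ is initial for $V$ and $T^c$ is initial for $\Lambda$}.
\end{aligned}\tag{3.2}
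$$

*(b) Conversely, suppose (3.1) and (3.2) hold, and the two members of each pair are homogeneous with degrees adding up to $m$. Then the real part of $Z$ lies in $\mathcal P$.*

In particular, in an unconstrained game $\mathcal P$ is the set of real parts of the solutions of $\nabla F(Z)=0$. Each decision variable thus carries $2^m$ real numbers. The next two lemmas let us compute with them.

**Lemma 3.2 (Reduction to degree three).** *Suppose $f_0$ is computed from $z$ and the constant $1$ by $L$ additions, subtractions and multiplications. Then $f_0$ can be replaced by a cubic in $n+2L$ variables, with integer coefficients of absolute value at most $2$, so that the solutions $(Z,\Lambda)$ of (3.1) extend uniquely to the new variables and no other solutions arise.*

The cubic is the Lagrangian of a linear objective under constraints of the form $s_i=(\text{polynomial of degree at most two in earlier variables})$. The cubic games below can therefore also be read as games with *linear objectives and quadratic dynamics*.

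**Lemma 3.3 (Access to the generators).** *Let*
$$H(e,y,y')=\sum_{k=1}^m\bigl[y_ke_k^2+y_k'(e_1\cdots e_k-w_k)\bigr].$$
*This has the form $\sum_jw_jf_j$, with $f_k=-y_k'$ for $k\ge1$.*

*(a) If $\nabla_yH=\nabla_{y'}H=0$ at $(E,Y,Y')$, then each $E_k$ is $\varepsilon_k$ times an element with real part $1$.*

*(b) At $E=\varepsilon$, one can choose $Y,Y'$ so that $\nabla_eH$ is any given vector with entries homogeneous of degree $m-1$.*

*(c) Let $p_i(x,e)$ be real polynomials. The unconstrained game with $F=H+\sum_i\lambda_ip_i(x,e)$ has a primal solution with $x$-component $x$ if and only if the equations $p_i(X,\varepsilon)=0$ have a solution over $A$ with real part $x$.*

## 4. Lower Bounds for Reformulations

With quadratic objectives and linear equality constraints, the complete system is linear and $\mathcal P$ is affine. We show that this changes at degree three. Call a game *cubic* if its innermost objective has degree at most three and all its other objectives are linear.

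### 4.1. Inequality-constrained GOOPs

**Theorem 4.1 (The complete system cannot be compressed).** *For every $K\ge5$ there is a cubic GOOP with $K$ levels, $O(K^2)$ variables, integer coefficients of absolute value at most $2$, and two nonnegativity constraints, such that one coordinate takes exactly $2^N$ values on $\mathcal P$, where*
$$N=\binom{K-4}{\lfloor (K-4)/2\rfloor}.$$
*Consequently, every equivalent reformulation of size $(M,s,D)$ satisfies*
$$M\ \ge\ \frac{2^{K-5}}{\sqrt K\,\log_2(10sD)}.$$

The complete system of this game has $O(K^22^K)$ variables and equations of degree at most two. Its number of variables is thus optimal up to a polynomial factor, even among reformulations with $2^{\mathrm{poly}(K)}$ conditions of degree $2^{\mathrm{poly}(K)}$.

### 4.2. Equality-constrained GOOPs

The proof of Theorem 4.1 uses degenerate complementarity. Exponential growth does not depend on it. Let $\beta=3/2^{2/3}\approx1.89$.

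**Theorem 4.2 (Exact growth rate without inequalities).**

*(a) Suppose there are no inequality constraints and all data have degree at most $D$. With $n'=n+m_{\mathcal E}$, the set $\mathcal P$ has at most $(n'D2^K)^{O(n'\beta^K)}$ connected components.*

*(b) There are unconstrained cubic GOOPs with $K^{O(1)}$ variables for which $\mathcal P$ has at least $2^{\beta^{K-o(K)}}$ components. Every equivalent reformulation of these games satisfies $M\log_2(10sD)\ge\beta^{K-o(K)}$.*

### 4.3. Deciding solvability

One might ask only for a small system that is solvable exactly when the complete system is. Let $\exists\mathbb R$ be the class of problems that reduce in polynomial time to the solvability of real polynomial equations and inequalities. Let succ-$\exists\mathbb R$ be its analogue for exponentially large formulas described by Boolean circuits. By [6], succ-$\exists\mathbb R$ equals nondeterministic exponential time on a real RAM, contains NEXP, and strictly contains $\exists\mathbb R$.

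**Theorem 4.3 (Complexity of the complete system).** *Let a GOOP be given by polynomials with rational coefficients and unary exponents. Deciding whether its complete KKT system has a solution is succ-$\exists\mathbb R$-complete. The problem remains hard for unconstrained cubic games. It also remains hard for unconstrained games that have a unique equilibrium, supplied with the input.*

Hence no polynomial-time procedure turns games into systems of polynomial equations and inequalities that are solvable exactly when the complete system is.

**Remark 4.4 (Scope).** These theorems concern all solutions of the complete system, including those that are not equilibria. Like the equivalence theorem [14, Theorem 3.4], they assume no constraint qualification at the upper levels. In an unconstrained game, linear independence of the constraint gradients at the second level forces $\nabla^2f_0$ to be nonsingular, and the outer preferences then have no effect.

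## 5. A Lower Bound for Certifying Equilibria

A reformulation could give up equivalence and aim only at nondegenerate equilibria. We show that evaluating it would still have exponential cost.

Let $K\ge2$, $c=50K$ and $x=(x_0,\dots,x_m)\in[-1,1]^K$. For a real polynomial $p$, consider the game
$$f_0=x_0^2+p(x),\qquad f_j=x_j^2+c\,x_{j-1}\quad(j=1,\dots,m).$$
For $p=0$ this is a convex quadratic game whose equilibrium is the origin.

Let $\|\cdot\|$ be the supremum norm on the complex polydisc $\{|x_i|\le2\}$. Call $p$ *admissible* if there are real polynomials $v_j,a_j$ in $x_{j+1},\dots,x_m$ $(j=0,\dots,m)$, of norm at most $1/4$, such that
$$c\,v_{j-1}=(1+a_j)(x_j-v_j)^2-x_j^2\quad(j=0,\dots,m),\qquad v_{-1}=p/c.\tag{5.1}$$
By induction on $j$, we then have $f_j=(1+a_j)(x_j-v_j)^2$ on $S_{j-1}$ and
$$S_j=\{x\in[-1,1]^K: x_i=v_i\text{ for }i\le j\}.$$
So every level has a smooth solution set and uniform quadratic growth, and $\|p\|<11$. The equilibrium is unique and interior, and its last coordinate is the constant $v_m$.

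A *probe* consists of a point $y\in[-1,1]^K$, directions $d_1,\dots,d_k$ with $\sum_i\|d_i\|_\infty\le1$, and a multi-index $\alpha$. Its value on $p$ is the coefficient of $s^\alpha$ in $p(y+\sum_is_id_i)$. A set of probes is *closed* if, together with $\alpha$, it contains every $\alpha'\le\alpha$ for the same point and directions. A value, a gradient and a Hessian at one point take $O(K^2)$ probes. A mixed derivative in $k$ directions takes $2^k$ probes, the dimension of the hyper-dual algebra used to evaluate it.

A closed set of $Q$ probes is a *certificate of precision $B\ge0$* if $|v_m|<1/4$ for every admissible $p$ whose probe values all lie in $[-2^{-B},2^{-B}]$.

**Theorem 5.1 (Cost of certification).** *Every certificate satisfies*
$$Q\,(B+2K+9)\ \ge\ 2^K.$$
*There are certificates with $Q=1$ and $B=O(2^K\log K)$, and with $Q=2^K$ and $B=O(K^2)$.*

Consider a verifier that receives a candidate point and arbitrary advice, such as multipliers. Suppose it learns about $f_0$ through a closed set of probes, each answered to within $2^{-B}$. If it accepts the origin for $p=0$, and never accepts a point at distance $1/4$ or more from the equilibrium, then its probes form a certificate. The same applies to any deterministic solver with accuracy $1/10$.

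The second certificate in the theorem shows that polynomially many bits per probe suffice, so the bound is not caused by exponential precision requirements. It is also consistent with the small size of the reduced system of [14]. That system has few equations, but it contains derivatives of $f_0$ along $K-1$ different multipliers.

## 6. Conclusion

We showed that the polynomial-size reduction available for quadratic games of ordered preference has no counterpart for nonlinear games. The complete KKT system of a cubic game is optimal in size up to a polynomial factor, and its solvability is complete for nondeterministic exponential time over the reals. Nondegenerate equilibria require exponentially many bits to certify.

Three questions remain open. Our constructions are nonconvex, and we do not know whether the complete system can be compressed for convex objectives with linear constraints. Without inequalities, the least size of a reformulation lies between $\beta^{K-o(K)}$ and $2^{K+o(K)}$. Finally, Theorem 5.1 does not cover randomized algorithms.

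## Appendix A. Supplementary results

### Proof of Proposition 3.1

We treat one inequality $g\ge0$. With several, the multipliers split into one family for each inequality, and the argument applies to each family.

**Step 1: the Lagrangian.** Label the entries of $\mathcal G_m$ by sets $\nu\subseteq\{0,\dots,m\}$. Put $\gamma_\emptyset=g(z)$. For $\nu\ne\emptyset$, let $j(\nu)=\max\nu$ and $\nu^-=\nu\setminus\{j(\nu)\}$. Let $\gamma_\nu$ be the multiplier introduced at stage $j(\nu)$ for the inequality $\gamma_{\nu^-}\ge0$. We write $\nu k$ for $\nu\cup\{k\}$ when $k$ exceeds every element of $\nu$.

Let $A^{(j)}$ be the subalgebra generated by $\varepsilon_{j+2},\dots,\varepsilon_m$, and put $\langle X\rangle=X_{[m]}$. We claim that the entries of $\omega_m$ are the coefficients of elements
$$Z\in A^n,\qquad\Gamma_\nu\in A^{(j(\nu))}\ \ (\nu\neq\emptyset),\qquad\Phi_\nu\in A^{(j(\nu))}\ \ (\nu\neq\emptyset,\ j(\nu)<m),$$
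where $Z$ and $\Gamma_\nu$ have real parts $z$ and $\gamma_\nu$, and that
$$\mathcal L_m=\Bigl\langle F(Z)-\sum_{\nu\ne\emptyset}w_{j(\nu)}U_\nu\Gamma_\nu\Gamma_{\nu^-}\Bigr\rangle.\tag{A.1}$$
Here $\Gamma_\emptyset=g(Z)$, $U_\nu=1-\varepsilon_{j(\nu)+1}\Phi_\nu$ if $j(\nu)<m$, and $U_\nu=1$ if $j(\nu)=m$.

The claim is clear for $m=0$. For the inductive step, note that $\mathcal F_{m-1}=\nabla_{\mu_m}\mathcal L_m$. So $\mathcal F_m$ consists of the partial derivatives of $\mathcal L_m$ in all variables other than the $\gamma_\nu$ with $j(\nu)=m$, together with the products $\gamma_\nu\gamma_{\nu^-}$ for these $\nu$. Hence
$$\mu_{m+1}^\top\mathcal F_m=(\text{a directional derivative of }\mathcal L_m)+\sum_{j(\nu)=m}\phi_\nu\gamma_\nu\gamma_{\nu^-}.$$
The directional derivative is the coefficient of $\varepsilon_{m+1}$ obtained on replacing each differentiated variable $x$ by $x+\varepsilon_{m+1}\dot x$, where $\dot x$ is the corresponding entry of $\mu_{m+1}$. The remaining terms of $\mathcal L_{m+1}$ are $f_{m+1}(z)$, the terms $\phi_\nu\gamma_\nu\gamma_{\nu^-}$, and the terms $-\gamma_\nu\gamma_{\nu^-}$ with $j(\nu)=m+1$. These are the terms of (A.1) that carry the factor $w_{m+1}$, with $\Phi_\nu=\phi_\nu$. This proves the claim.

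**Step 2: the equations.** The pairing $\langle XY\rangle$ is nondegenerate. Differentiating (A.1) in $Z$ gives
$$\nabla F(Z)=\Lambda\nabla g(Z),\qquad\Lambda=\sum_{k=0}^mw_kU_{\{k\}}\Gamma_{\{k\}}.\tag{A.2}$$
For $j=j(\nu)<m$, differentiating in $\Gamma_\nu$ and in $\Phi_\nu$ gives
$$\Bigl(w_jU_\nu\Gamma_{\nu^-}+\sum_{k>j}w_kU_{\nu k}\Gamma_{\nu k}\Bigr)_S=0\quad\text{for all }S\supseteq[j+1],\tag{A.3}$$
$$w_{j+1}\Gamma_\nu\Gamma_{\nu^-}=0.\tag{A.4}$$
The complete system consists of (A.2)–(A.4) and
$$\gamma_\nu\ge0\ \text{ for all }\nu,\qquad\gamma_\nu\gamma_{\nu^-}=0\ \text{ if }j(\nu)=m.\tag{A.5}$$

**Step 3: proof of (a).** Each nonempty $T\subseteq[m]$ is uniquely $(j,k]\cup R$, where $(j,k]=\{j+1,\dots,k\}$ is its first run and $R\subseteq\{k+2,\dots,m\}$. For a label $\pi$ whose elements are all smaller than $j$, put $\hat\Gamma_\pi(T)=(\Gamma_{\pi jk})_R$.

Take (A.3) with $\nu=\pi j$ and $S=[j]\cup T$. Since every $U$ has real part $1$, it says that $(\Gamma_\pi)_T+\hat\Gamma_\pi(T)$ is a linear combination of the numbers $(\Gamma_\pi)_{T'}$ and $\hat\Gamma_\pi(T')$ with $T'\subsetneq T$.

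Suppose $T$ is initial for $\Gamma_\pi$. Induction on $|T'|$ gives $\hat\Gamma_\pi(T')=0$ for all nonempty $T'\subsetneq T$. Therefore
$$(\Gamma_\pi)_T=-(\Gamma_{\pi jk})_R,\qquad R\text{ is initial for }\Gamma_{\pi jk}.$$
Let $\partial T$ be the set of $i\in\{0,\dots,m\}$ such that exactly one of $i,i+1$ lies in $T$. Removing one run at a time, we obtain
$$V_T=\sigma(T)\gamma_{\partial T}\quad\text{if $T$ is initial for }V=\Gamma_\emptyset.\tag{A.6}$$

Next, write $T=[k]\cup R$ with $k\ge0$ and $R\subseteq\{k+2,\dots,m\}$. By (A.2), $\Lambda_T$ equals $(\Gamma_{\{k\}})_R$ plus a combination of the corresponding numbers for proper subsets of $T$. If $T$ is initial for $\Lambda$, these numbers vanish by induction, and $R$ is initial for $\Gamma_{\{k\}}$. Removing the runs of $R$ gives
$$\Lambda_T=\tau(T)\gamma_{\partial T\triangle\{0\}}.\tag{A.7}$$
Finally, $\partial(T^c)\triangle\{0\}=\partial T\triangle\{m\}$. So the labels attached to $V_T$ and $\Lambda_{T^c}$ form a pair $\{\nu,\nu^-\}$ with $j(\nu)=m$. Now (A.5) gives (3.2).

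**Step 4: proof of (b).** Put all $\Phi_\nu=0$ and $\Gamma_\emptyset=V$. Define the other $\Gamma_\nu$ by
$$(\Gamma_{\{k\}})_R=\Lambda_{[k]\cup R},\qquad(\Gamma_{\pi jk})_R=-(\Gamma_\pi)_{(j,k]\cup R}\qquad(R\subseteq\{k+2,\dots,m\}).$$
Then (A.2) and (A.3) hold, and so do the identities (A.6) and (A.7) for every $T$.

Every label is $\partial T$ or $\partial T\triangle\{0\}$ for some $T$. In a homogeneous element, every set with a nonzero coefficient is initial. Hence (3.2) gives (A.5).

It remains to check (A.4). Each $\Gamma_\nu$ is homogeneous, with
$$\deg\Gamma_{\{k\}}=\deg\Lambda-k,\qquad\deg\Gamma_{\pi jk}=\deg\Gamma_\pi-(k-j),$$
where an element of negative degree is zero. Induction on $|\nu|$ gives $j(\nu)+\deg\Gamma_\nu+\deg\Gamma_{\nu^-}=m$. The left side of (A.4) therefore has degree $m+1$ and vanishes. ∎

### Proof of Lemma 3.2

This is the Lagrangian form of reverse-mode differentiation [12]. Let the operations be $s_i=o_i(z,s_1,\dots,s_{i-1})$, with output $s_L$. Replace $f_0$ by
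$$\tilde f_0=s_L+\sum_{i=1}^Lr_i\,(o_i-s_i).$$
Over $A$, stationarity in $r$ forces the $s_i$ to take their computed values. Stationarity in $s$ is a unitriangular linear system that determines $r$. By the chain rule, $\nabla_z\tilde f_0=\nabla f_0(Z)$ at these values. ∎

### Proof of Lemma 3.3

(a) We have $E_k^2=0$ and $E_1\cdots E_k=w_k$ for all $k$, so $w_{k-1}E_k=w_k$. Write $E_k=C\varepsilon_k+C'$ with $C,C'$ free of $\varepsilon_k$. Then $C$ has real part $1$ and is invertible. From $E_k^2=0$ we get $2CC'=0$, so $C'=0$.

(b) Take $Y_l'=s_l\varepsilon_{l+1}\cdots\varepsilon_m$ with $s_l$ real. Then
$$\partial_{e_k}H=2Y_k\varepsilon_k+\Bigl(\sum_{l\ge k}s_l\Bigr)\varepsilon^{[m]\setminus\{k\}}.$$
Every monomial of degree $m-1$ either contains $\varepsilon_k$ or equals $\varepsilon^{[m]\setminus\{k\}}$. The $m$ sums $\sum_{l\ge k}s_l$ can be prescribed independently.

(c) Given a solution $X$, take $E=\varepsilon$ and set the variables $y,y',\lambda$ to zero. Then $\nabla F=0$. Conversely, $\nabla F=0$ gives $p_i(X,E)=0$. By (a), the map $\varepsilon_k\mapsto E_k$ extends to an automorphism of $A$ that preserves real parts. Apply its inverse to $X$. ∎

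### Proof of Theorem 4.1

**Step 1: the game.** Let $I=\{2,\dots,m-2\}$, $d=\lfloor|I|/2\rfloor$ and $d'=|I|-d$. Thus $N=\binom{|I|}d$ and $d+d'+3=m$. For $T\subseteq I$, put
$$T'=I\setminus T,\qquad\sigma'(T)=\sigma(T\cup\{1,m-1\}),\qquad\kappa(T)=\sum_{i\in T}2^i.$$
Counting runs gives
$$\tau(T\cup\{m\})=-\sigma(T),\qquad\tau(T\cup\{1,m-1,m\})=-\sigma'(T).\tag{A.8}$$
With all sums taken over subsets of $I$, define
$$a(e)=\sum_{|T|=d}\sigma(T)e^T,\qquad b(e)=\sum_{|T|=d'}\sigma'(T)e^T,\qquad c(e)=\sum_{|T|=d'}2^{\kappa(T)}e^T.$$
We write $a_T,b_T$ for the coefficients of $e^T$ in $a,b$.

The game has variables $(e,y,y',t,v,u,x,p,q)$, constraints $v\ge0$ and $u\ge0$, and
$$F=H+e_1e_{m-1}e_m\Bigl[(v-a(e))(x-b(e))+q\bigl(te^I-v\,c(e)\bigr)\Bigr]+p\,(u-e_1e_{m-1}x).$$
Each of $a,b,c$ can be computed in $O(m^2)$ operations: scan the indices in order, keeping one partial sum for each degree and each value of the last bit. The constants $2^{2^i}$ come from repeated squaring. Lemma 3.2 then yields a cubic game with $O(K^2)$ variables, and we may analyze (3.1) for $F$ itself.

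We show that the values of $t$ on $\mathcal P$ are exactly
$$t=\sum_{|T|=d}\alpha_T\,\sigma(T)\,2^{\kappa(T')},\qquad\alpha_T\in\{0,1\}.\tag{A.9}$$
The exponents $\kappa(T')$ are distinct, so these are $2^N$ distinct numbers. The bound on $M$ then follows from Lemma 2.2 and $N\ge2^{K-5}/\sqrt K$.

**Step 2: every solution has the form (A.9).** Apply Proposition 3.1(a). Denote elements of $A$ by capital letters, with $\Theta$ corresponding to $t$, and put $\Omega=E_1E_{m-1}E_m$. By Lemma 3.3(a), each $E^T$ is $\varepsilon^T$ times an element with real part $1$.

Stationarity in $t$ gives $Qw_m=0$, so $Q$ has real part zero. The equations for $p,x,u,v,q$ give
$$
\begin{aligned}
U&=E_1E_{m-1}X,&\Lambda^u=P&\equiv E_m\bigl(V-a(E)\bigr)\pmod{\varepsilon_1,\varepsilon_{m-1}},\\
\Lambda^v&=\Omega\bigl(X-b(E)-Q\,c(E)\bigr),&\Theta w_m&=\Omega V c(E).
\end{aligned}
$$

Let $T\subseteq I$ with $|T|\le d$, and suppose $V_S=0$ for all $S\subseteq I$ with $|S|<|T|$. Then $T$ is initial for $V$. Also $T\cup\{m\}$ is initial for $\Lambda^u$, with coefficient $V_T-a_T$. By (3.2) and (A.8),
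$$0\le\sigma(T)V_T\le\sigma(T)a_T.$$
Since $a_T=0$ for $|T|<d$, induction shows that $V_T=0$ for all such $T\subseteq I$.

Similarly, let $T\subseteq I$ with $|T|\le d'$, and suppose $X_S=0$ for all $S\subseteq I$ with $|S|<|T|$. Then $T\cup\{1,m-1\}$ is initial for $U$, with coefficient $X_T$. Because $Qc(E)$ has order at least $d'+1$, the set $T\cup\{1,m-1,m\}$ is initial for $\Lambda^v$, with coefficient $X_T-b_T$. Thus
$$0\le\sigma'(T)X_T\le\sigma'(T)b_T,$$
and $X_T=0$ for all $T\subseteq I$ with $|T|<d'$.

For $|T|=d$, put $\alpha_T=\sigma(T)V_T$ and $\chi_T=\sigma'(T')X_{T'}$. The sets $T$ and $T'\cup\{1,m-1,m\}$ are complementary in $[m]$. So are $T'\cup\{1,m-1\}$ and $T\cup\{m\}$. The last line of (3.2), applied to both constraints, gives
$$\alpha_T(1-\chi_T)=0,\qquad\chi_T(1-\alpha_T)=0.$$
Hence $\alpha_T=\chi_T\in\{0,1\}$. The top coefficient of $\Theta w_m=\Omega Vc(E)$ is now (A.9).

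**Step 3: every value is attained.** Given $\alpha$, let $\Theta$ be the real number (A.9), and set
$$E=\varepsilon,\qquad Q=0,\qquad V=\sum_{|T|=d}\alpha_T\sigma(T)\varepsilon^T,\qquad X=\sum_{|T|=d}\alpha_T\sigma'(T')\varepsilon^{T'},$$
$$U=\varepsilon_1\varepsilon_{m-1}X,\qquad \Lambda^u=P=\varepsilon_m\bigl(V-a(\varepsilon)\bigr),\qquad\Lambda^v=\varepsilon_1\varepsilon_{m-1}\varepsilon_m\bigl(X-b(\varepsilon)\bigr).$$
The equations for $y,y',t,p,x,u,v,q$ hold. The entries of $\nabla_e(F-H)$ are homogeneous of degree $m-1$, so Lemma 3.3(b) supplies $Y,Y'$ that solve the equations for $e$.

The pair $(V,\Lambda^v)$ has degrees $(d,d'+3)$, and $(U,\Lambda^u)$ has degrees $(d'+2,d+1)$. Both add up to $m$. By (A.8), each nonzero signed coefficient in (3.2) equals some $\alpha_T$ or $1-\alpha_T$. Each complementarity product is zero or $\pm\alpha_T(1-\alpha_T)$, and so vanishes. Proposition 3.1(b) applies. ∎

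### Proof of Theorem 4.2

**(a)** Absorb the equalities, and consider $\nabla F(Z)=0$ with $Z\in A^{n'}$. Call a coefficient of $Z$ *high* if its index set has more than $m/3$ elements. Since $\sum_{i\le m/3}\binom mi\le\beta^m$, at most $n'\beta^m$ coefficients are not high.

Each monomial in the $\varepsilon^T$-coefficient of $\nabla F(Z)$ involves disjoint subsets of $T$. The equation for $T$ is therefore at most quadratic in the high coefficients, and it is affine in them if $|T|\le2m/3$. Replace all equations with $|T|\le2m/3$ by the sum of their squares. This leaves at most $n'\beta^m+1$ equations. Each is at most quadratic in the high coefficients and has degree at most $2D$ in the others.

We now use [3, Theorem 1.5]. Consider $r$ polynomials of degree at most two in $\ell$ variables and degree at most $\delta$ in $k$ further variables. Their common zero set has Betti numbers with sum at most $\ell^2\bigl(O(\ell+r)\ell\delta\bigr)^{k+2r}$. Substituting $\ell\le n'2^m$, $k\le n'\beta^m$, $r\le n'\beta^m+1$ and $\delta=2D$ proves (a).

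**(b)** We use a theorem of Strassen [17], based on [8]; see also [1, Section 1.4]. There are $q=\beta^{b-o(b)}$ ordered partitions $(T_c^1,T_c^2,T_c^3)$ of $[b]$, indexed by $0\le c<q$, such that $(T_c^1,T_{c'}^2,T_{c''}^3)$ is a partition only when $c=c'=c''$. Keep only the most frequent triple of cardinalities, which loses a factor of at most $(b+1)^2$. Then
$$T_c^1,\ T_{c'}^2,\ T_{c''}^3\text{ are pairwise disjoint}\iff c=c'=c''.\tag{A.10}$$

Take $b=\lceil\log_2K\rceil$. Split the generators into $r=\lfloor m/b\rfloor$ blocks of size $b$, leaving fewer than $b$ unused. Let $\theta_{i,c}^l$ be the monomial of $T_c^l$ in block $i$. For $\mathbf c\in\{0,\dots,q-1\}^r$, put $\theta_{\mathbf c}^l=\prod_i\theta_{i,c_i}^l$. Define
$$O_l=\prod_{i=1}^r\sum_c\theta_{i,c}^l\quad(l=1,2),\qquad C=\Bigl(\prod_{\text{unused }k}\varepsilon_k\Bigr)\prod_{i=1}^r\sum_c2^{cq^{i-1}}\theta_{i,c}^3.$$
Let $\mathfrak J$ be the ideal generated by the unused generators and by every monomial within a single block that meets all the sets $T_c^3$ of that block. Then $C\mathfrak J=0$. Impose the conditions
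$$X_l\in(\theta_{i,0}^l,\dots,\theta_{i,q-1}^l)\qquad(l=1,2;\ i=1,\dots,r),$$
$$X_1X_2\equiv X_1O_2\equiv O_1X_2\pmod{\mathfrak J},\qquad\Theta w_m=X_1O_2C.$$
Membership in an ideal is one equation, with one new unknown for each generator of the ideal. So this system can be evaluated in $K^{O(1)}$ operations.

The first conditions say that $X_l=\sum_{\mathbf c}X_{l,\mathbf c}\theta_{\mathbf c}^l$ for some $X_{l,\mathbf c}\in A$. Let $\xi_{l,\mathbf c}$ be the real part of $X_{l,\mathbf c}$. A monomial outside $\mathfrak J$ contains no unused generator and, in each block, avoids some $T^3_{c''}$. By (A.10), a nonzero monomial multiple of $\theta_{\mathbf c}^1\theta_{\mathbf c'}^2$ therefore lies outside $\mathfrak J$ exactly when $\mathbf c=\mathbf c'$ and it equals $\theta_{\mathbf c}^1\theta_{\mathbf c}^2$. These monomials are distinct, and
$$X_1X_2\equiv\sum_{\mathbf c}\xi_{1,\mathbf c}\xi_{2,\mathbf c}\,\theta_{\mathbf c}^1\theta_{\mathbf c}^2\pmod{\mathfrak J}.$$
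The same formula holds for $X_1O_2$ and $O_1X_2$, with one of the factors $\xi$ replaced by $1$. The congruences thus say that $\xi_{1,\mathbf c}=\xi_{2,\mathbf c}\in\{0,1\}$.

The last equation says that $\Theta$ has real part $\sum_{\mathbf c}\xi_{1,\mathbf c}2^{\sum_ic_iq^{i-1}}$. This real part takes exactly $2^{q^r}$ values, and $q^r=\beta^{K-o(K)}$. Lemmas 3.3(c), 3.2 and 2.2 finish the proof. ∎

### Proof of Theorem 4.3

The complete system can be written down in exponential time. A real RAM can then guess and check a solution, so the problem lies in succ-$\exists\mathbb R$ [6, Lemma 2].

**Step 1: a normal form.** An instance of the defining problem for succ-$\exists\mathbb R$ is a circuit that describes the nodes of an existential formula. Introduce one unknown for the value of each node, with values $0,1$ at the logical nodes. Each node can be encoded by boundedly many equations and auxiliary unknowns. For example, a value $\xi\in\{0,1\}$ is the truth value of $\delta\ge0$ exactly when
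$$\xi(\delta-s^2)=0,\qquad(1-\xi)(\delta s'^2+1)=0$$
for some $s,s'$. Splitting these equations further gives unknowns $\xi_a$, $a\in\{0,1\}^r$, and equations of the three types
$$\xi_a\xi_b=\xi_c,\qquad\xi_a+\xi_b=\xi_c,\qquad\xi_a=1.$$
For each type, a circuit of polynomial size decides for which triples $(a,b,c)$ the equation is imposed.

Use three copies $\xi^1,\xi^2,\xi^3$ of the unknowns, addressed by $a,b,c$ respectively. Add two further types: $\xi_a^1=\xi_b^2$ when $a=b$, and $\xi_a^1=\xi_c^3$ when $a=c$. For each of the five types, convert its circuit into a CNF $\varphi$ with at most three literals per clause. The formula uses the $3r$ address bits and a common pool of auxiliary bits. A triple is selected exactly when it extends to a satisfying assignment. We may assume that there are at least four bits.

**Step 2: equations over $A$.** Give each bit $i$ two generators $\varepsilon_{i,0},\varepsilon_{i,1}$. An assignment to a set of bits then corresponds to a monomial. For $l=1,2,3$, let $O_l$ be the product of $\varepsilon_{i,0}+\varepsilon_{i,1}$ over the bits of the $l$th address. Let $O_4$ be the same product over the auxiliary bits. Introduce unknowns $X_1,X_2,X_3$, and require
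$$\varepsilon_{i,0}\varepsilon_{i,1}X_l=0\quad\text{for each bit $i$ of address }l.$$
Every monomial of $X_l$ then contains at least one generator for each of these bits. Let $\xi_a^l$ be the coefficient in $X_l$ of the monomial corresponding to $a$.

Let $\mathfrak J_\varphi$ be generated by all products $\varepsilon_{i,0}\varepsilon_{i,1}$ and, for each clause of $\varphi$, by the monomial of the partial assignment that falsifies it. Consider $Y_1Y_2Y_3O_4$ with $Y_l\in\{X_l,O_l\}$. A term of this product survives modulo $\mathfrak J_\varphi$ only if each factor contributes exactly one generator for each of its own bits, and the resulting assignment satisfies $\varphi$. Hence
$$(X_1X_2O_3-O_1O_2X_3)\,O_4\in\mathfrak J_\varphi$$
holds exactly when $\xi_a^1\xi_b^2=\xi_c^3$ for all selected triples. The other four types are encoded in the same way, using $X_1O_2O_3$, $O_1X_2O_3$, $O_1O_2X_3$ and $O_1O_2O_3$.

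This system over $A$ has polynomial size, and it is solvable exactly when the instance is true. Lemmas 3.3(c) and 3.2 turn it into an unconstrained cubic game.

**Step 3: a unique equilibrium.** If the system is solvable, the $X_l$ and the coefficients that witness ideal membership can be chosen homogeneous of positive degree. The game then has a primal solution in which all variables are zero, apart from those added by Lemma 3.2. The added variables are obtained by evaluating and differentiating an arithmetic formula of polynomial size at the origin. We can therefore compute in polynomial time an integer point $z^0$ such that $\mathcal P\ne\emptyset$ if and only if $z^0\in\mathcal P$.

Add a new innermost objective $\sum_i(z_i-z_i^0)^{2K}$. The new game has the unique equilibrium $z^0$. Call the new generator $\varepsilon_0$. Equation (3.1) for the new game forces the real part of $Z$ to be $z^0$. The gradient of the new objective then vanishes, because any product of $K+1$ nilpotent elements is zero. What remains is $\varepsilon_0\nabla F(Z)=0$, which is solvable with real part $z^0$ exactly when $z^0\in\mathcal P$. ∎

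### Proof of Theorem 5.1

By Cauchy's estimate, every probe of a polynomial is bounded by its norm. Fix a closed set of $Q\ge1$ probes with $Q(B+2K+9)<2^K$, and put $\eta=2^{-B}/(cQ)$. We construct an admissible $p$ with $v_m=1/4$ whose probes are all at most $2^{-B}$ in absolute value.

A *state* is a tuple $(v_m,a_0,\dots,a_m)$ with entries of norm at most $1/4$, where $v_m$ is constant and $a_j$ depends only on $x_{j+1},\dots,x_m$. Through (5.1), a state determines polynomials with $\|v_{j-1}\|\le11/c<1/4$, and hence an admissible $p$. Put
$$\xi_j=-\frac2c(1+a_j)(x_j-v_j).$$
Then $\xi_j$ depends only on $x_j,\dots,x_m$, and $\|\xi_j\|\le1/K$.

**Step 1: a polynomial with small probes.** There are $2^{2^K}$ families $\mathcal T$ of subsets of $\{0,\dots,m\}$. Each sum $\sum_{T\in\mathcal T}\xi^T$ has norm at most $(1+1/K)^K<3$. The cube $[-3,3]^Q$ is covered by at most
$$(7/\eta)^Q\le2^{Q(B+2K+9)}<2^{2^K}$$
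cubes of side $\eta$. So two distinct families have probe vectors in the same small cube. Their difference is $\sum_T\delta_T\xi^T$, where the $\delta_T\in\{0,\pm1\}$ are not all zero, and its probes are at most $\eta$.

Say that $S$ precedes $T$ if $\min(S\triangle T)\in T$. Let $S$ be the first set with $\delta_S\ne0$, and change the overall sign so that $\delta_S=1$. Put $P=\xi^{S^c}\sum_T\delta_T\xi^T$. By the product rule and closedness, each probe of $P$ is at most $Q\eta$. Grouping the sets $T\ne S$ by $j=\min(S\triangle T)$ gives
$$P=\xi_0\cdots\xi_m+\sum_{j=0}^m\xi_0\cdots\xi_{j-1}\,\xi_j^2\,P_j.\tag{A.11}$$
Here $P_j$ is a polynomial in $\xi_{j+1},\dots,\xi_m$. Sets $T$ in the same group have distinct parts beyond $j$, so $\|P_j\|<3$.

**Step 2: a direction that moves the equilibrium.** Vary the state in the direction
$$\dot v_m=1,\qquad\dot a_j=\frac4c(1+a_j)^2P_j.$$
Each $\dot a_j$ depends only on $x_{j+1},\dots,x_m$, and $\|\dot a_j\|<1$. Differentiating (5.1) gives
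$$\dot v_{j-1}=\xi_j\dot v_j+\xi_j^2P_j.$$
By (A.11), $\dot p=cP$. So $v_m$ moves at unit speed, while each probe of $p$ moves at speed at most $cQ\eta=2^{-B}$.

**Step 3: integration.** Start from the zero state and take $L$ Euler steps of length $h=1/(4L)$, recomputing the direction at each step. Every iterate is a state, and at the end $v_m=1/4$.

The value $p(x)$ is a fixed polynomial in $x$, $v_m$ and $a_0(x),\dots,a_m(x)$. Each step therefore changes $p$ by $hcP$ plus a remainder of norm at most $C_Kh^2$, where $C_K$ depends only on $K$. The final probes are at most $(2^{-B}+C_Kh)/4$, which is less than $2^{-B}$ for large $L$. This proves the lower bound.

**Step 4: the two certificates.** Evaluating (5.1) at the origin gives $c\,v_{j-1}(0)\ge\frac34v_j(0)^2$. If $|v_m|=1/4$, it follows that $p(0)\ge(3/(16c))^{2^K}$. Thus the single probe $p(0)$ is a certificate with $B=O(2^K\log K)$.

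For the second certificate, take the $2^K$ multilinear probes at the origin, along the coordinate vectors divided by $K$. Let $|q|_1$ be the sum of the absolute values of the multilinear Taylor coefficients of $q$ at the origin. This seminorm is submultiplicative. If all probes of $p$ are at most $2^{-B}$, then $|p|_1\le(2K)^K2^{-B}$.

The coefficient of $x_j$ in $c\,v_{j-1}$ is $-2(1+a_j)v_j$. By Cauchy's estimate, $|1/(1+a_j)|_1\le\frac43(\frac32)^K$. Hence $|v_j|_1\le c\,2^K|v_{j-1}|_1$, and
$$|v_m|\le(c\,2^K)^K(2K)^K2^{-B}.$$
The right side is less than $1/4$ for some $B=O(K^2)$. ∎
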